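# Causal Bandits without Model Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a causal bandit learner gains from being told the causal model, that is, the graph and all interventional distributions of the non-reward variables. We answer this for every family of models that is closed under hiding variables. With atomic interventions and one unknown parent of the reward, a single efficient algorithm that is told nothing about the model matches the minimax regret of the informed learner up to a factor $O(K\log^2(nKT))$, where $n$ variables take $K$ values each. The common rate is $\sqrt{wT}$ for a parameter $w$ that we call the effective width. No faithfulness or identifiability assumption is needed. With interventions on $s$ variables and up to $s$ parents, an informed sample complexity of $N$ becomes $\tilde O(N^s)$ without the model, and the exponent $s$ is optimal. Finally, we show that optimality on each individual graph is impossible. The same example refutes the exact formula and the universal lower bound previously stated for randomized parent search.

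## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an action and receives a random reward. If the actions are unrelated, each must be tried, and the regret grows polynomially with their number. Structured bandit models seek to avoid this cost by letting one action carry information about others.

Causal bandits (Lattimore et al., 2016) obtain such structure from a causal model. Actions are interventions, and the learner sees the remaining variables along with the reward. A learner who knows the model can choose interventions that test many possibilities at once.

The model is rarely known, however. Konobeev et al. (2023) proposed to search for the parent of the reward directly, without learning the graph, and argued that their algorithm RAPS is optimal on every graph. Their guarantees require every ancestor to have a detectable effect on every descendant, however distant. This leaves a basic question: *on which families of models can a learner who knows nothing do as well as one who knows the model?*

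We call a family *hereditary* if hiding some variables of a member gives another member. This is natural when the choice of which variables to record is incidental. Our contributions are the following.

- We determine the minimax regret of every hereditary family under atomic interventions, up to a factor $O(K\log^2(nKT))$. It is the same with and without knowledge of the model (Section 4). One algorithm attains it on all such families (Section 5).
- We evaluate the rate under graphical conditions (Section 6). For binary variables, graphs of width $d$ and ancestral effects at least $\varepsilon$, it is $\tilde\Theta(\sqrt{dT/\varepsilon})$. On forests with few leaves and non-degenerate marginals, no assumption on effects is needed.
- We show that no parent search algorithm is optimal on every graph, and that RAPS can be exponentially worse than another learner (Section 6.4).
- For interventions on $s$ variables, we show that not knowing the model raises the sample complexity to at most its $s$-th power, and that this loss can occur (Section 7).

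## 2 Related Work

Early causal bandit algorithms take the graph as input, often with the interventional distributions of the reward's parents (Lattimore et al., 2016; Lu et al., 2020). Lu et al. (2021) start from the essential graph, and Konobeev et al. (2023) need no graph. Both assume lower bounds on causal effects and on the effect of each ancestor on the reward, and both pay the inverse squares of these margins. Other work uses partial discovery (Elahi et al., 2024), additive rewards (Malek et al., 2023) or linear mechanisms (Yan and Tajer, 2024). Liu et al. (2024) show that, for general action sets, ignorance of the interventional distributions can remove all benefit of causal structure. Our setting differs in that the parents of the reward can be set directly.

The closest result is due to Shahverdikondori et al. (2026). They show that knowing the graph does not improve the worst-case regret over *all* models, which is of order $\sqrt{nKT}$ for one parent and atomic interventions. We treat every hereditary family, including those whose regret is polylogarithmic in $n$, and our informed learner also knows the mechanisms.

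We use several ideas from outside causal inference.

- The sweeps in our first algorithm adapt the AlphaSample procedure of Cohen et al. (2016) for unknown feedback graphs. Their results do not apply directly, since observing $Y=y$ does not give a sample from the arm $do(Y=y)$.
- Effective width is in the spirit of the star number (Hanneke and Yang, 2015).
- Our lower bounds compare alternatives with a reference model, as in Foster et al. (2021).
- Our second algorithm samples from optimistic hypotheses, as in Zhang (2022). Its analysis uses the deletion method for hypergraphs (Spencer, 1972).
- Comparing an algorithm with the hardest restriction of an instance is borrowed from discrepancy theory (Lovász et al., 1986; Bansal, 2010).

## 3 Preliminaries

A *causal model* $M$ consists of a directed acyclic graph (DAG) on a set $\mathcal V$ of $n$ variables with values in $[K]$, $K\ge2$, and an exogenous random element. Each variable is a function of its parents and of that element, so hidden confounding among the variables is allowed. For binary variables we use the values $0$ and $1$.

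We write $\mathcal A(X)$ and $\mathcal D(X)$ for the ancestors and descendants of $X$, both including $X$. The *width* of a DAG is the largest number of variables none of which is an ancestor of another.

An *arm* $a$ is an intervention that fixes the values of at most $s$ variables. The empty intervention $do()$ is an arm. We write $\mathbb P_a$ and $\mathbb E_a$ for probability and expectation under $a$. For a distribution $\nu$ over arms, $\mathbb P_\nu$ and $\mathbb E_\nu$ refer to the mixture. An intervention does not change the joint law of the non-descendants of its targets.

For nonempty $\mathcal S\subseteq\mathcal V$, the *restriction* $M|\mathcal S$ hides the variables outside $\mathcal S$ by substituting their equations. Its graph has an edge $X\to Y$ whenever $X$ is a proper ancestor of $Y$ in $M$. Its interventional distributions are marginals of those of $M$. A family of models is *hereditary* if it is closed under restriction.

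### 3.1 Problem Setting

In round $t$, the learner plays an arm $a_t$ and observes a fresh sample $\mathbf x_t\sim\mathbb P_{a_t}$ and a reward $R_t\in[0,1]$. The conditional law of $R_t$ depends only on the values of an unknown set of at most $k\le s$ variables, the *parents* of the reward. Its mean is $h(\mathbf x_t)$ for an unknown function $h$.

Arm $a$ has value $\mu(a)=\mathbb E_ah$. The best value is $\mu^*=\max h$, and it is attained by setting the parents. The regret is $\mathbb E\sum_{t\le T}(\mu^*-\mu(a_t))$.

An *informed* learner may depend on $M$ in any way, but not on the reward. Let $\mathrm{Reg}_T(M)$ be the minimax regret of informed learners, with the worst case taken over rewards, and let
$$\mathrm{Reg}^*_T(M)=\max_{\mathcal S}\mathrm{Reg}_T(M|\mathcal S).$$

An arm is *$\eta$-optimal* if $\mu(a)\ge\mu^*-\eta$. Let $N(M,\eta)$ be the least number of rounds after which some informed learner outputs an $\eta$-optimal arm with probability at least $2/3$, for every reward. Let $N^*(M,\eta)=\max_{\mathcal S}N(M|\mathcal S,\eta)$.

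**Remark.** Over a hereditary family, the starred and unstarred quantities have the same supremum. In Sections 4–6 we take $k=s=1$ and write $h=f(P)$, where $P$ is the parent.

## 4 Regret Analysis

A *score* is a map $\varphi:[K]\to[0,1]$ that attains both $0$ and $1$. Given a score for each variable of a set $\mathcal C$, we abbreviate the random variable $\varphi_X(X)$ to $\varphi_X$. The *disagreement* of these scores under arm $a$ is their expected empirical variance,
$$\mathrm{dis}_a(\mathcal C,\varphi)=\frac1{2|\mathcal C|^2}\sum_{X,Y\in\mathcal C}\mathbb E_a(\varphi_X-\varphi_Y)^2 .$$
Let $\mathcal I(X)$ consist of $do()$ and the $K$ arms $do(X=x)$, and let $\mathcal I(\mathcal C)=\bigcup_{X\in\mathcal C}\mathcal I(X)$.

**Definition 4.1.** The *effective width* of $M$ is
$$w(M)=\max_{|\mathcal C|\ge2,\ \varphi}\ \ \min_{a\in\mathcal I(\mathcal C)}\ \frac1{\mathrm{dis}_a(\mathcal C,\varphi)},$$
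with $w(M)=1$ if $n=1$.

Thus $w$ is large when some variables can be recoded to look like copies of one another under every intervention on those variables. We always have $1\le w\le 8n$ (Appendix C). Our main result concerns the algorithm RACE of Section 5 and is proved in Appendices A and B.

**Theorem 4.2.** *There are universal constants $c_1,c_2>0$ such that the following holds. Let $M$ be any causal model, let $T\ge2$, and put $w=w(M)$ and $L=\ln(nKT)$.*

1. *For every reward, RACE has regret at most $c_1KL^2\sqrt{wT}$. Its only inputs are $\mathcal V$, $K$ and $T$.*
2. $\mathrm{Reg}^*_T(M)\ge c_2\min\{T,\sqrt{wT}\}$.

*In particular, the regret of RACE is $O(KL^2)\cdot\mathrm{Reg}^*_T(M)$ on every model.*

Taking suprema gives the result announced in the introduction.

**Corollary 4.3.** *Let $\mathfrak M$ be a hereditary family of models with at most $n$ variables, and let $w=\sup_{M\in\mathfrak M}w(M)$. Up to a factor $O(KL^2)$, the minimax regret on $\mathfrak M$ is $\min\{T,\sqrt{wT}\}$, whether or not the learner is told the model.*

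The statement holds at every horizon. There is no additive term for learning the graph.

## 5 Randomized Candidate Elimination Algorithm

To *probe* a set $\mathcal C$, draw $X$ uniformly from $\mathcal C$ and play a uniformly random arm of $\mathcal I(X)$. Denote this distribution over arms by $\nu_{\mathcal C}$.

A *sweep* starts with all pairs $(Y,y)\in\mathcal V\times[K]$ marked unseen. In each round, it probes the set of variables that still have an unseen value, and marks as seen every pair that occurs in the sample. It ends when all pairs have been seen.

> **Algorithm 1: RAndomized Candidate Elimination (RACE).** Execution stops after round $T$.
>
> 1. Set $\mathcal C\gets\mathcal V$ and $B\gets1$.
> 2. While $|\mathcal C|>1$, run an *epoch*:
>    - Run consecutive sweeps for $B$ rounds, abandoning an unfinished one.
>    - Probe $\mathcal C$ for $B$ rounds.
>    - For $Y\in\mathcal C$, compute $\mathrm{RSS}_Y=\min_{g:[K]\to\mathbb R}\sum_t(R_t-g(Y_t))^2$ over these $2B$ rounds.
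>    - Set $\mathcal C'\gets\{Y\in\mathcal C:\mathrm{RSS}_Y\le\min_{Z\in\mathcal C}\mathrm{RSS}_Z+2KL\}$.
>    - If $|\mathcal C'|>|\mathcal C|/2$, double $B$. In either case, set $\mathcal C\gets\mathcal C'$.
> 3. Run the UCB algorithm on the $K$ values of the remaining variable.

The algorithm uses $O(nK)$ operations per round on average. Intervening on a uniformly random candidate is the sampling rule of RAPS. The elimination rule is different: RACE never estimates descendants, and it discards a variable when that variable predicts the reward poorly.

Two examples explain the two halves of an epoch. First, take a line whose root is a fair bit and whose other variables copy their parent. All variables predict the reward equally well in observational data. A probe separates the variables before the intervention from those after it, and the reward follows only one of the two groups.

Second, take $n-1$ independent fair bits and a parent that equals $0$ unless it is set. Probing all candidates would take order $n$ rounds to produce the missing value. A sweep soon concentrates on it.

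## 6 Analysis of RACE for Single Parent Case

### 6.1 Number of Rounds

Let $\Delta=\max f-\min f$. The following is proved in Appendix A.

**Theorem 6.1.** *Suppose $\Delta>0$. With probability at least $1-2/T$, RACE never eliminates $P$ and spends $O(wK^2L^4/\Delta^2)$ rounds in its loop.*

Every arm has value between $\min f$ and $\max f$, so one round costs at most $\Delta$. The search therefore costs $O(wK^2L^4/\Delta)$, and it never costs more than $\Delta T$. These two bounds give the square-root rate.

### 6.2 Fast Regime

We first consider the ancestral effect assumption of Konobeev et al. (2023), without their second assumption on the reward. The results of this subsection and the next are proved in Appendix C.

**Theorem 6.2.** *Let $K=2$ and $0<\varepsilon\le1/2$. Suppose that the graph has width at most $d$, and that whenever $X$ is a proper ancestor of $Y$, some $x$ satisfies*
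$$|\mathbb P_{do(X=x)}(Y=1)-\mathbb P_{do()}(Y=1)|\ge\varepsilon .$$
*Then $w\le18d/\varepsilon$. If $n\ge d\lceil1/\varepsilon\rceil$, the minimax regret over all such models with at most $n$ variables is $\min\{T,\sqrt{dT/\varepsilon}\}$, up to a factor $O(L^2)$.*

On these models the search costs $\tilde O(d/(\varepsilon\Delta))$. The bound of Konobeev et al. instead multiplies the number of queried variables by $\max\{\varepsilon^{-2},\Delta_0^{-2}\}$, where $\Delta_0\le\Delta$ is the weakest effect of an ancestor on the reward. They identify this dependence as their main limitation. Their number of queried variables can be smaller than $d$ on particular graphs, so the two bounds are not comparable on every instance.

Effects often decay exponentially along paths, which makes $\varepsilon$ tiny. The next result has no such parameter.

**Theorem 6.3.** *Suppose that each variable has at most one parent, that the variables have independent noises, and that at most $d$ variables are childless. If every value of every variable has observational probability at least $\rho$, then $w\le12d/\rho$.*

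On a line with such marginals and otherwise arbitrary mechanisms, RACE thus has regret $O(KL^2\sqrt{T/\rho})$.

### 6.3 Slow Regime

Konobeev et al. suggest requiring effects only between nearby variables. Without a further assumption on the reward, this does not suffice, even for an informed learner.

**Proposition 6.4.** *Let $X_1=0$ and $X_{j+1}=\Theta_jX_j$ for $j<n$, where the $\Theta_j$ are independent fair bits. This model has width one and effect $2^{-r}$ at distance $r$, but $\mathrm{Reg}_T(M)\ge c_2\min\{T,\sqrt{nT}\}$.*

### 6.4 No Learner Is Optimal on Every Graph

Could one compete on each graph, rather than on its hardest restriction? Konobeev et al. study this question in a query model. A query at $X$ reveals $\mathcal D(X)$ and whether $P\in\mathcal D(X)$. RAPS queries a uniformly random candidate $X$. If the answer is positive, it keeps only the candidates that are proper descendants of $X$. Otherwise it removes the descendants of $X$.

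Theorems 6.1 and G.1 of their arXiv paper state that
$$F(\mathcal G,P)=\sum_{X\in\mathcal V}\frac1{|(\mathcal A(P)\triangle\mathcal A(X))\cup\{X\}|}$$
is both the expected cost of RAPS and a lower bound for every correct learner under random relabeling of the nodes. Neither statement holds for general DAGs.

**Theorem 6.5.** *For infinitely many $n$, there are $n$-node DAGs $\mathcal G_\sigma$ with a common set $\mathcal Z$ of sinks such that:*

1. *For every $\sigma$ and $P\in\mathcal Z$, we have $F(\mathcal G_\sigma,P)=\Theta(n/\log n)$, while RAPS makes $\Theta(n)$ queries in expectation.*
2. *For every $\sigma$, some learner that ignores node labels and is correct on all DAGs makes $O(\log n)$ expected queries on $\mathcal G_\sigma$, for every $P\in\mathcal Z$.*
3. *Every learner that is correct on all DAGs makes $\Omega(n/\log n)$ expected queries for some $\sigma$ and $P\in\mathcal Z$.*

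The proof is in Appendix D. It rests on the fact that a discarded node may still separate the remaining candidates. The earlier proof of the formula credits RAPS with the information held by such nodes, although RAPS never queries them. The earlier proof of the lower bound assumes that querying them is useless.

## 7 Generalization to Multiple Parent Nodes

We now allow any $1\le k\le s$. With several parents, finding the parents can conflict with minimizing regret (Shahverdikondori et al., 2026). We therefore search directly for a good arm and eliminate whole reward functions.

Let $\mathcal F_q$ be the set of functions with values in $\{0,1/q,\dots,1\}$ that depend on at most $k$ variables. For each such $g$, fix a nonempty set $\mathrm{pa}(g)$ of at most $k$ variables that determines it.

For nonempty $\mathcal H\subseteq\mathcal F_q$, define an arm distribution $\nu_{\mathcal H}$ as follows. Draw $g_1,\dots,g_s$ independently and uniformly from $\mathcal H$. Then choose uniformly among the arms whose targets lie in $\bigcup_i\mathrm{pa}(g_i)$. There are at most $\omega=(ksK+1)^s$ such arms.

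> **Algorithm 2: Search with accuracy $\eta$ and confidence $\delta$.**
>
> Start with the interval $[0,1]$ and store the arm $do()$. While the interval is longer than $\eta$, call TEST at its midpoint. If TEST returns an arm, store it and keep the upper half. Otherwise keep the lower half. Output the last stored arm.
>
> **TEST$(\lambda)$.** Set $m\gets\lceil\eta^{-2}\rceil$.
>
> 1. Set $q\gets8\cdot4^s\omega m^s$ and $\mathcal H\gets\{g\in\mathcal F_q:\max g\ge\lambda\}$.
> 2. If $\mathcal H$ is empty, return "too high". Otherwise start an *iteration*. If it is the $r$-th iteration over all calls, set $\delta_r=\delta/(5r^2)$ and $x=\lceil\ln(2|\mathcal F_q|/\delta_r)\rceil$.
> 3. Draw $xq/m$ arms from $\nu_{\mathcal H}$ and play each $\lceil\eta^{-2}\ln(2xq/\delta_r)\rceil$ times. If one has average reward at least $\lambda-5\eta$, return it.
> 4. Play $60xq$ rounds from $\nu_{\mathcal H}$. Let $\mathcal H'$ consist of those $g\in\mathcal H$ whose total squared loss on these rounds is within $14x$ of the minimum over $\mathcal F_q$.
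> 5. If $|\mathcal H'|>|\mathcal H|/2$, double $m$ and go to step 1. Otherwise set $\mathcal H\gets\mathcal H'$ and go to step 2.

**Theorem 7.1.** *Let $M$ be any causal model, let $0<\eta\le1/12$ and $0<\delta\le1/3$, and put $N=N^*(M,\eta)$. With probability at least $1-\delta$, Algorithm 2 outputs a $7\eta$-optimal arm after at most*
$$c_{K,s}\,N^s\ln^{s+4}(nN/\delta)$$
*rounds, where $c_{K,s}$ depends only on $K$ and $s$.*

The proof is in Appendix E. If an iteration makes no progress, then few tuples of surviving hypotheses support a rewarding or informative arm. We sample hypotheses and delete one from each such tuple. The parents of those that remain define a restriction on which *every* arm is unrewarding and uninformative, so the informed learner fails too. The deletion step produces the exponent $s$, and the next theorem shows that this exponent is necessary.

**Theorem 7.2.** *For all $1\le k\le s$ and integers $m\ge8$, there is a hereditary family of binary models with at most $km^s$ variables such that:*

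1. *Every member satisfies $N(M,\eta)=O_s(m\eta^{-2}\ln(m/\eta))$ for all $0<\eta\le1/12$.*
2. *Any learner that outputs a $1/4$-optimal arm with probability at least $2/3$, for all members and rewards, needs at least $m^s/(2s+2)-1$ rounds.*

The proof is in Appendix F. Taking $\eta=1/28$ shows that Theorem 7.1 is tight up to logarithmic factors at constant accuracy.

Consequently, for fixed $K$ and $s$, a hereditary family can be solved to every constant accuracy in $\mathrm{polylog}(n)$ rounds with the model if and only if this is possible without it. Atomic interventions are the only case in which the two costs always agree up to logarithms. Without heredity, the equivalence fails already for $s=1$ (Remark F.1).

## 8 Conclusion

On hereditary families with a fixed alphabet, knowing the causal model saves only logarithmic factors under atomic interventions, and the effective width determines the regret. With interventions of size $s$, the model can reduce the sample complexity to its $s$-th root and essentially no further.

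We have not optimized the factor $K$, nor the dependence on $\eta$ for $s\ge2$. Algorithm 2 enumerates reward functions, and an efficient version with sharp cumulative regret remains open.

## A Regret Upper Bound

If $n=1$, the loop is skipped. In the lemmas we therefore assume $n\ge2$, so that $L>2$. The first lemma shows that random probes expose disagreement.

**Lemma A.1.** *For every $\mathcal C$ with $|\mathcal C|\ge2$, all scores $\varphi$, and every real function $Z$ of the variables,*
$$\frac1{|\mathcal C|}\sum_{Y\in\mathcal C}\mathbb E_{\nu_{\mathcal C}}(\varphi_Y-Z)^2\ge\frac1{3wK}.$$

*Proof.* Put $e(a)=\sum_{Y\in\mathcal C}\mathbb E_a(\varphi_Y-Z)^2$. The mean minimizes squared deviation, so $e(a)\ge|\mathcal S|\,\mathrm{dis}_a(\mathcal S,\varphi)$ for every nonempty $\mathcal S\subseteq\mathcal C$.

Start with $\mathcal S=\mathcal C$. While $|\mathcal S|\ge2$, Definition 4.1 supplies $X\in\mathcal S$ and $a\in\mathcal I(X)$ with $e(a)\ge|\mathcal S|/w$. Record $(X,a)$ and remove $X$ from $\mathcal S$. The recorded pairs are distinct, and a probe selects each with probability $1/(|\mathcal C|(K+1))$. Hence
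$$\mathbb E_{a\sim\nu_{\mathcal C}}\,e(a)\ge\frac{2+3+\dots+|\mathcal C|}{w|\mathcal C|(K+1)}\ge\frac{|\mathcal C|}{2w(K+1)}\ge\frac{|\mathcal C|}{3wK}.\qquad\square$$

**Lemma A.2.** *A sweep lasts more than $7wKL^2$ rounds with probability at most $T^{-2}$.*

*Proof.* Let $u_Y$ be the number of unseen values of $Y$, and let $\mathcal W=\{Y:u_Y>0\}$. Define the potential $\Phi=\sum_YH_{u_Y}$, where $H_j$ is the $j$-th harmonic number and $H_0=0$.

Suppose $\mathcal W$ is nonempty. For any choice of unseen values $y_Y$,
$$\sum_{Y\in\mathcal W}\mathbb P_{\nu_{\mathcal W}}(Y=y_Y)\ge\frac{|\mathcal W|}{3wK}.$$
For $|\mathcal W|\ge2$, this is Lemma A.1 with indicator scores and $Z=0$. For $|\mathcal W|=1$, the probe sets the chosen value with probability $1/(K+1)$.

Average this inequality over uniform choices of the $y_Y$. The left side becomes $\sum_{Y\in\mathcal W}\mathbb P_{\nu_{\mathcal W}}(Y\text{ takes an unseen value})/u_Y$, which is the expected decrease of $\Phi$. Since $\Phi\le|\mathcal W|H_K\le|\mathcal W|L$, each round multiplies $\mathbb E\Phi$ by at most $1-1/(3wKL)$.

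Initially $\Phi\le nK$, and $\Phi\ge1$ until the sweep ends. After $\lceil6wKL^2\rceil\le7wKL^2$ rounds, the sweep is therefore unfinished with probability at most $nKe^{-2L}\le T^{-2}$. $\square$

**Lemma A.3.** *Suppose an epoch starts with $P\in\mathcal C$. With probability at least $1-T^{-2}$, the parent survives, and every survivor $Y$ satisfies*
$$\min_g\sum_t(g(Y_t)-f(P_t))^2\le8KL,$$
*where the sum is over the epoch.*

*Proof.* The arms of an epoch do not depend on its rewards. Condition on earlier epochs and on all arms and samples $\mathbf x_t$ of this one. The reward vector is then $\mathbf h+\xi$, where $\mathbf h=(f(P_t))_t$. The $\xi_t$ are independent and centered, and each lies in an interval of length one.

Let $\Pi_Y$ be the orthogonal projection onto the space of vectors $(g(Y_t))_t$, which has dimension at most $K$. Write $(I-\Pi_Y)\mathbf h=d_Yv_Y$ with $d_Y\ge0$ and $\|v_Y\|=1$. The minimum in the statement is $d_Y^2$.

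By Hoeffding's inequality, a fixed unit vector $v$ has $|\langle v,\xi\rangle|\le\sqrt L$ except with probability $2e^{-2L}$. Apply this to each $v_Y$ and to an orthonormal basis of the range of each $\Pi_Y$. The total failure probability is at most $2n(K+1)e^{-2L}\le T^{-2}$. Outside this event,
$$\mathrm{RSS}_Y-\|\xi\|^2=d_Y^2+2d_Y\langle v_Y,\xi\rangle-\|\Pi_Y\xi\|^2\ge\tfrac12d_Y^2-2L-KL\ge\tfrac12d_Y^2-2KL.$$
Also $\mathrm{RSS}_P\le\|\xi\|^2$, because $d_P=0$. Thus $P$ survives. A survivor has $\mathrm{RSS}_Y\le\|\xi\|^2+2KL$, which gives $d_Y^2\le8KL$. $\square$

**Proof of Theorem 6.1.** Put $\beta=8KL/\Delta^2$ and $B_0=120wKL^2\beta$. We show that an epoch with $B\ge B_0$ halves the candidate set. Define
$$\bar f=\frac{f-\min f}\Delta,\qquad\kappa(z)=\min\{1,\max\{0,2z-\tfrac12\}\},\qquad\psi=\kappa\circ\bar f.$$

*Step 1: at most half of the candidates resemble the parent.* Call $Y\in\mathcal C$ *near* if some score $\varphi$ has
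$$\mathbb E_{\nu_{\mathcal C}}(\varphi(Y)-\psi(P))^2<\frac1{6wK},$$
and *far* otherwise. Suppose the set $\mathcal C_0$ of near candidates has more than $|\mathcal C|/2$ elements. Then $|\mathcal C_0|\ge2$ and $\nu_{\mathcal C}\ge\frac12\nu_{\mathcal C_0}$. This contradicts Lemma A.1 applied to $\mathcal C_0$ with $Z=\psi(P)$.

*Step 2: far candidates look far in the data.* There are at most $(T+1)^K\le e^{KL}$ scores whose values are multiples of $1/T$. For such a score and a far $Y$, the multiplicative Chernoff bound gives
$$\sum_t(\varphi(Y_t)-\psi(P_t))^2>\frac B{12wK}\tag{A.1}$$
over the last $B$ rounds of the epoch, except with probability $e^{-B/(48wK)}\le e^{-3KL}$. The union over scores and candidates has probability at most $ne^{-2KL}\le T^{-2}$.

There are at most $T$ sweeps and $T/2$ complete epochs. Hence, with probability at least $1-2/T$, none of the failures in Lemma A.2, Lemma A.3 and this step occurs. We assume this from now on. In particular, $P$ is never eliminated.

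*Step 3: survivors are near.* For a survivor $Y$, Lemma A.3 gives a function $g$ with $\sum_t(g(Y_t)-\bar f(P_t))^2\le\beta$.

Since $B/(7wKL^2)\ge17\beta\ge16\beta+1$, more than $16\beta$ sweeps are completed. So $\bar f(P_t)=1$ in more than $16\beta$ rounds, and in one of them $g(Y_t)>3/4$. Likewise $g$ takes a value below $1/4$. Therefore $\kappa\circ g$ is a score.

As $\kappa$ is 2-Lipschitz, $\sum_t(\kappa(g(Y_t))-\psi(P_t))^2\le4\beta$. Rounding this score down to multiples of $1/T$ gives another score and changes each term by at most $2/T$. For the rounded score, the left side of (A.1) is at most $4\beta+2<B/(12wK)$. So $Y$ is near, and the epoch halves $\mathcal C$.

*Step 4: counting rounds.* Doubling occurs only when $B<B_0$. Thus $B<2B_0$ always, and the epochs that double $B$ have total length at most $4B_0$. There are at most $\log_2n$ other epochs, counting one that may be cut off by the horizon. The loop therefore takes at most
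$$4B_0(1+\log_2n)=O(wK^2L^4/\Delta^2)$$
rounds. $\square$

**Proof of Theorem 4.2(1).** If $\Delta=0$, the regret is zero. Otherwise, the failure event of Theorem 6.1 contributes at most $2$. On its complement, the loop costs
$$\Delta\cdot\min\{T,O(wK^2L^4/\Delta^2)\}=O(KL^2\sqrt{wT}).$$
UCB on the $K$ values of $P$ adds at most $8\sqrt{KT\ln T}+3K$ (Lattimore and Szepesvári, 2020, Theorem 7.2). $\square$

## B Lower Bound for Informed Learners

A learner for $M|\mathcal S$ can be run in $M$ by ignoring the other variables. Let $h,h':[K]^{\mathcal V}\to[1/4,3/4]$ be arbitrary functions, with any number of parents. Let $\mathbf P^h$ and $\mathbf P^{h'}$ be the laws of the $T$-round transcript, including any output, under Bernoulli rewards with these means.

The divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $(p-p')^2/(p'(1-p'))\le\frac{16}3(p-p')^2$. The chain rule and Pinsker's inequality give
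$$\mathrm{TV}(\mathbf P^h,\mathbf P^{h'})^2\le\frac83\sum_{t\le T}\mathbf E^h\big[\mathbb E_{a_t}(h-h')^2\big].\tag{B.1}$$

**Lemma B.1.** *For all $1\le k\le s$, every model satisfies $N(M,\eta)\ge1/(216\eta^2)$ for $0<\eta\le1/12$, and $\mathrm{Reg}_T(M)\ge\sqrt T/45$.*

*Proof.* Fix a variable $X$ and take $h_i=\frac12+3\eta\,\mathbf 1\{X=i\}$ for two distinct values $i$. An arm is $\eta$-optimal for $h_i$ only if $\mathbb P_a(X=i)\ge2/3$, so no arm is $\eta$-optimal for both. Success under both rewards forces $\mathrm{TV}\ge1/3$. Then (B.1) gives $1/9\le24T\eta^2$.

If a learner always has regret at most $\eta T/3$, then a uniformly chosen arm among those it played is $\eta$-optimal with probability at least $2/3$. For $\eta=1/(15\sqrt T)$, this contradicts the first claim. $\square$

Fix a topological order. Given $\mathcal C$ with $|\mathcal C|\ge2$, let $\mathcal C^-$ be its first $\lfloor|\mathcal C|/2\rfloor$ elements and $\mathcal C^+$ the rest. Then
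$$|\mathcal C^-|\ge|\mathcal C|/3,\qquad|\mathcal C^+|\ge|\mathcal C|/2,\qquad|\mathcal C^-||\mathcal C^+|\ge2|\mathcal C|^2/9.$$

**Lemma B.2.** *Suppose $v\ge288$ and $\mathrm{dis}_a(\mathcal C,\varphi)\le1/v$ for all $a\in\mathcal I(\mathcal C)$. Then*
$$\mathrm{Reg}_T(M|\mathcal C^+)\ge\min\{T,\sqrt{vT}\}/111.$$

*Proof.* Let $\bar\varphi$ be the average of $\varphi_X$ over $X\in\mathcal C^-$. No arm of $M|\mathcal C^+$ affects $\mathcal C^-$, so $\theta=\mathbb E_a\bar\varphi$ is the same for all these arms. Replacing every score $\varphi_X$ by $1-\varphi_X$ if necessary, we may assume $\theta\le1/2$.

By Jensen's inequality, each such arm satisfies
$$\frac1{|\mathcal C^+|}\sum_{Y\in\mathcal C^+}\mathbb E_a(\varphi_Y-\bar\varphi)^2\le\frac{|\mathcal C|^2}{|\mathcal C^-||\mathcal C^+|}\mathrm{dis}_a(\mathcal C,\varphi)\le\frac9{2v}\le\frac1{64}.\tag{B.2}$$

Put $\gamma=\min\{1/4,\sqrt{v/(768T)}\}$. Consider the rewards $h_Y=\frac12+\gamma\varphi_Y$ for $Y\in\mathcal C^+$, and the reference $h_0=\frac12+\gamma\bar\varphi$. All averages below are over $Y\in\mathcal C^+$. By (B.1) and (B.2), the average of $\mathrm{TV}(\mathbf P^{h_0},\mathbf P^{h_Y})$ is at most $\sqrt{12\gamma^2T/v}\le1/8$.

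Let $Z_Y=\frac1T\sum_t\varphi_Y(Y_t)\in[0,1]$. By (B.2) and the Cauchy–Schwarz inequality, the average of $\mathbf E^{h_0}Z_Y$ is at most $\theta+1/8\le5/8$. The average of $\mathbf E^{h_Y}Z_Y$ is therefore at most $3/4$.

The regret under $h_Y$ equals $\gamma T(1-\mathbf E^{h_Y}Z_Y)$. For some $Y$ it is at least $\gamma T/4$, which gives the claim. $\square$

**Proof of Theorem 4.2(2).** If $w\ge288$, apply Lemma B.2 to a maximizer in Definition 4.1. Otherwise apply Lemma B.1. In both cases $c_2=1/800$ suffices. $\square$

## C Bounds on the Effective Width

**General bounds.** Disagreement is at most $1/4$, so $w\ge1$. For the upper bound, let $Y$ be the last element of $\mathcal C$. Consider two arms that set $\varphi_Y$ to $0$ and to $1$. Neither affects the other members of $\mathcal C$, and $z^2+(1-z)^2\ge1/2$ for all $z$. The two disagreements thus sum to at least $(|\mathcal C|-1)/(2|\mathcal C|^2)\ge1/(4|\mathcal C|)$. Hence $w\le8n$. The maximum in Definition 4.1 is attained because scores form a compact set.

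**A long chain.** By Dilworth's theorem (1950), a partial order of width at most $d$ is a union of at most $d$ chains. So in a graph of width at most $d$, the set $\mathcal C^+$ contains a chain $\Gamma$ of the ancestor order with $|\Gamma|\ge|\mathcal C|/(2d)$. Let $X$ be its first element. Every member of $\Gamma$ is a descendant of $X$, and no member of $\mathcal C^-$ is. Since $|\Gamma||\mathcal C^-|\ge|\mathcal C|^2/(6d)$, every arm satisfies
$$\mathrm{dis}_a(\mathcal C,\varphi)\ge\frac1{6d}\cdot\frac1{|\Gamma||\mathcal C^-|}\sum_{Y\in\Gamma,\ Z\in\mathcal C^-}\mathbb E_a(\varphi_Y-\varphi_Z)^2.\tag{C.1}$$

**Proof of Theorem 6.2.** Fix $Y\in\Gamma$ and $Z\in\mathcal C^-$. Some arm $do(X=x)$ shifts the mean of $\varphi_Y$ by at least $\varepsilon$. This includes $Y=X$, where a shift of at least $1/2$ is available. The arm leaves the mean of $\varphi_Z$ unchanged.

Binary scores satisfy $(\varphi_Y-\varphi_Z)^2=|\varphi_Y-\varphi_Z|$. The triangle inequality then gives
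$$\sum_{a\in\mathcal I(X)}\mathbb E_a(\varphi_Y-\varphi_Z)^2\ge\varepsilon.$$
Summing (C.1) over these three arms shows that one of them has disagreement at least $\varepsilon/(18d)$.

The family in the theorem is hereditary, because restriction preserves ancestry and effects. By Corollary 4.3, it remains to find a member with $w\ge d/(2\varepsilon)$.

Take $d$ ordered groups of $\ell=\lceil1/\varepsilon\rceil$ variables, and an exogenous bit $\Theta$ with mean $\varepsilon$. The first variable of each group is $0$. Every other variable equals $\Theta$ times the maximum of the earlier variables in its group. The width is $d$, and all ancestral effects equal $\varepsilon$.

Under any arm, the expected number of ones is at most $1+\varepsilon(\ell-1)\le2$. The variance of numbers in $[0,1]$ is at most their mean. So the identity scores on $\mathcal V$ have disagreement at most $2/(d\ell)\le2\varepsilon/d$. $\square$

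**Proof of Theorem 6.3.** The graph is covered by at most $d$ directed paths, so (C.1) applies. Under $a=do(X=x)$, the descendants of $X$ depend only on their own noises. They are therefore independent of the non-descendants. For $Y\in\Gamma$ and $Z\in\mathcal C^-$, this gives
$$\mathbb E_a(\varphi_Y-\varphi_Z)^2\ge\mathrm{Var}(\varphi_Z)\ge\rho/2,$$
since $\varphi_Z$ takes each of the values $0$ and $1$ with probability at least $\rho$. Now (C.1) yields disagreement at least $\rho/(12d)$. $\square$

**Proof of Proposition 6.4.** Consider the same line with $2n$ variables. Every arm produces fewer than two ones in expectation, so the identity scores have disagreement at most $1/n$. The restriction to the last $n$ variables has the same interventional distributions as the model in the statement. Apply Lemma B.2 with $v=n$ if $n\ge288$, and Lemma B.1 otherwise. $\square$

## D Counterexample to Universal Optimality

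We prove Theorem 6.5. Let $b\ge2$ and $m=2^b$, and let $\sigma:[b]\times\{0,1\}\to\{0,1\}^b$ be injective. The graph $\mathcal G_\sigma$ has the following nodes.

- A path $W_1\to\dots\to W_{2m}$.
- Source nodes $A_{r,c}$ for $(r,c)\in[b]\times\{0,1\}$, called *address nodes* and listed in a fixed order.
- For the $i$-th address node, $i$ childless *tags*. The parents of each tag are that address node and $W_m$.
- *Middle nodes* $Y_v$ for $v\in\{0,1\}^b$, with parents $W_m$ and $A_{r,v_r}$ for $r\in[b]$.
- *Leaves* $Z_u$ for $u\in\{0,1\}^b$, with parents $W_{2m}$, all address nodes, and $Y_{\sigma(r,u_r)}$ for $r\in[b]$.

Then $n=4m+2b+b(2b+1)=\Theta(m)$. Let $\mathcal Z$ be the set of leaves, and call the $2b$ nodes $Y_{\sigma(r,c)}$ *selectors*.

**Part 1.** The node $P$ contributes $1$ to $F$. A leaf at Hamming distance $j\ge1$ from $P$ contributes $1/(2j+2)$. These contributions total at least $(m-1)/(2b+2)$ and at most $\sum_j\binom bj/(2j+2)\le m/(b+1)$. Every non-leaf has at most $b$ address nodes among its ancestors, while $P$ has all $2b$. So a non-leaf contributes at most $1/b$. Hence $F=\Theta(n/\log n)$.

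With probability $m/n$, the first query of RAPS lies in $\{W_{m+1},\dots,W_{2m}\}$. Only leaves and path nodes then remain candidates. Querying a path node removes no leaf, and querying a leaf other than $P$ removes only that leaf. So RAPS queries $(m+1)/2$ leaves on average. It never repeats a query, and its expected cost is $\Theta(n)$.

**Part 2.** The learner has three stages.

First, it repeatedly queries a uniformly random node outside all descendant sets seen so far, until none is left. Equivalently, it scans a random permutation and skips covered nodes. By transitivity, $X$ is queried exactly when it precedes all its proper ancestors. The expected cost is therefore
$$\sum_X\frac1{|\mathcal A(X)|}\le H_{2m}+2b+\frac nm=O(\log n).$$

Second, it locates the selectors. All sources have been queried, and they are the queried nodes lying in no other queried node's descendant set. The $i$-th address node has $1+i+3m/2<4m$ descendants, while $W_1$ has at least $4m$. This identifies each $A_{r,c}$. The middle nodes are exactly those below $b$ address nodes, and these address nodes spell out the index $v$. The learner queries the $2b$ selectors. On a graph where this decoding fails, it skips the stage.

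Third, call $X$ *consistent* if the hypothesis $P=X$ agrees with all answers so far. The learner queries unqueried consistent nodes until none remains. It then outputs a consistent node, or reports that there is no parent if none exists.

This is correct on every DAG. The true parent is always consistent, so it is eventually queried. Any queried node consistent with that query is both an ancestor and a descendant of $P$, and hence equals $P$. If there is no parent, no queried node is consistent.

On $\mathcal G_\sigma$ with $P=Z_u$, the $b$ selectors that answer positively have $Z_u$ as their only common descendant. The third stage thus uses at most one query.

**Part 3.** Fix the node labels and the learner's randomness. Choose $\sigma$ and $P\in\mathcal Z$ uniformly at random. Each node has a default answer, independent of $(\sigma,P)$, which it gives unless it is a selector or $P$. Running the learner on default answers yields a fixed sequence of queries.

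A fixed node is a selector or $P$ with probability at most $2b/m$. For large $b$, put $t=\lfloor m/(4b)\rfloor-1$. With probability at least $1/2$, neither the first $t$ default queries nor any output produced by then is a selector or $P$. On this event, a correct learner makes more than $t$ queries. Averaging over the labels and the learner's randomness proves the claim. $\square$

## E Generalization to Multiple Parent Nodes

We first record a standard least squares estimate. Let $h^\circ\in\mathcal F_q$ be the true mean reward $h$ rounded up to multiples of $1/q$.

**Lemma E.1.** *Let $q\ge60$ and $x\ge1$ be integers, and play $60xq$ rounds independently from an arm distribution $\nu$. Say that $g\in\mathcal F_q$ passes if its total squared loss is within $14x$ of the minimum. With probability at least $1-2|\mathcal F_q|e^{-x}$, the function $h^\circ$ passes, and every passing $g$ has $\mathbb E_\nu(g-h)^2\le1/q$.*

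*Proof.* Put $B=60xq$ and $e_g=\mathbb E_\nu(g-h)^2$. The variables $(g(\mathbf x_t)-R_t)^2-(h(\mathbf x_t)-R_t)^2$ are independent, lie in $[-1,1]$, and have mean $e_g$ and variance at most $4e_g$. By Bernstein's inequality, their sum $S_g$ satisfies
$$|S_g-Be_g|\le\sqrt{8Be_gx}+\tfrac43x\le\tfrac12Be_g+6x$$
except with probability $2e^{-x}$.

Suppose this holds for all $g$. Then $\min_gS_g\ge-6x$. Also $Be_{h^\circ}\le B/q^2\le x$, so $S_{h^\circ}\le8x$ and $h^\circ$ passes. A passing $g$ has $\frac12Be_g-6x\le22x$, so $e_g\le56x/B\le1/q$. $\square$

The next lemma is the main step. For an integer $m\ge1$, put
$$q=8\cdot4^s\omega m^s,\qquad\Lambda=s+4+\ln\big(4\omega(2m)^s\big).$$

**Lemma E.2.** *Let $N=N^*(M,\eta)$ and suppose $m\ge\Lambda\max\{6N,\eta^{-2}\}$. Let $\mathcal H\subseteq\mathcal F_q$ be nonempty, with $\max g\ge\lambda$ for all $g\in\mathcal H$. Then at least one of the following holds:*

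1. $\nu_{\mathcal H}\{a:\mu(a)\ge\lambda-4\eta\}>m/q$.
2. *More than half of the functions $g\in\mathcal H$ have $\mathbb E_{\nu_{\mathcal H}}(g-h)^2>1/q$.*

*Proof.* Suppose both fail. Let $\mathcal H_0=\{g\in\mathcal H:\mathbb E_{\nu_{\mathcal H}}(g-h)^2\le1/q\}$, so that $|\mathcal H_0|\ge|\mathcal H|/2$. Let $d(a)$ be the average of $\mathbb E_a(g-h)^2$ over $g\in\mathcal H_0$.

Call an arm *useful* if $\mu(a)\ge\lambda-4\eta$ or $d(a)>1/m$. The mean of $d$ under $\nu_{\mathcal H}$ is at most $1/q$. By Markov's inequality, the useful arms have $\nu_{\mathcal H}$-probability at most $2m/q$.

*Step 1: a restriction without useful arms.* Draw $g_1,\dots,g_{2m}$ independently and uniformly from $\mathcal H_0$. Say that an $s$-element set $I\subseteq[2m]$ *supports* an arm if the arm's targets lie in $\bigcup_{i\in I}\mathrm{pa}(g_i)$.

For $s$ independent draws from $\mathcal H$, the probability of supporting a useful arm is at most $\omega\cdot2m/q$, by the definition of $\nu_{\mathcal H}$. Drawing from $\mathcal H_0$ instead multiplies this by at most $2^s$. The expected number of sets $I$ that support a useful arm is thus at most
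$$(2m)^s\,2^s\,\omega\cdot\frac{2m}q=\frac m4.$$
With probability at least $3/4$, there are at most $m$ such sets.

Next fix $I$, condition on $(g_i)_{i\in I}$, and let $a$ be an arm that $I$ supports and that is not useful. The terms $\mathbb E_a(g_j-h)^2$ for $j\notin I$ are independent, lie in $[0,1]$, and have total mean at most $2$. Their sum $S$ satisfies $\mathbb Ee^S\le e^{2(e-1)}\le e^4$. Hence
$$\mathbb P(S>\Lambda-s)\le\frac1{4\omega(2m)^s}.$$
With probability at least $3/4$, we have $S\le\Lambda-s$ for all such $I$ and $a$.

Fix an outcome in both events. Delete one index from each set $I$ that supports a useful arm, and let $J$ consist of $m$ remaining indices. Put $\mathcal S=\bigcup_{j\in J}\mathrm{pa}(g_j)$. Since $m\ge s$, every arm $a$ of $M|\mathcal S$ is supported by an $s$-element subset of $J$. Every such arm therefore satisfies
$$\mu(a)<\lambda-4\eta\qquad\text{and}\qquad\sum_{j\in J}\mathbb E_a(g_j-h)^2\le\Lambda.\tag{E.1}$$

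*Step 2: the informed learner fails there.* Take an informed learner for $M|\mathcal S$ that uses at most $N$ rounds and succeeds with probability at least $2/3$. Consider the Bernoulli rewards $g_j'=\frac14+\frac12g_j$ for $j\in J$, and the reference $h'=\frac14+\frac12h$. By (B.1) and (E.1),
$$\frac1m\sum_{j\in J}\mathrm{TV}(\mathbf P^{h'},\mathbf P^{g_j'})\le\sqrt{\frac{2N\Lambda}{3m}}\le\frac13.$$

If $a$ is $\eta$-optimal for $g_j'$, then $\mathbb E_ag_j\ge\lambda-2\eta$. The first part of (E.1) then gives $\mathbb E_a(g_j-h)^2\ge4\eta^2$. By the second part, a fixed arm is $\eta$-optimal for at most $\Lambda/(4\eta^2)\le m/4$ indices.

The learner's average success probability is thus at most $1/4+1/3<2/3$, a contradiction. $\square$

**Proof of Theorem 7.1.** In iteration $r$, consider three failures:

- The conclusion of Lemma E.1 fails in step 4.
- Some average in step 3 differs from its mean by more than $\eta$.
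- Alternative 1 of Lemma E.2 holds, but step 3 draws no arm of value at least $\lambda-4\eta$.

Each has conditional probability at most $\delta_r$. This follows from Lemma E.1, Hoeffding's inequality, and $(1-m/q)^{xq/m}\le e^{-x}$, respectively. Since $\sum_r3\delta_r\le\delta$, we may assume that none occurs.

*Correctness.* An arm returned by TEST$(\lambda)$ has value at least $\lambda-6\eta$. If $\mu^*\ge\lambda$, then $h^\circ$ belongs to $\mathcal H$ and is never removed, so the answer is not "too high". Thus $\mu^*$ is always at most the upper end of the interval, and the stored arm has value at least the lower end minus $6\eta$. The output is $7\eta$-optimal.

*Number of rounds.* Let $\ell=\ln(nN/\delta)\ge1$, and let constants depend on $K$ and $s$. Once $m$ satisfies the hypothesis of Lemma E.2, every iteration returns an arm or halves $\mathcal H$, so $m$ is not doubled again in that call. Lemma B.1 gives $\eta^{-2}\le216N$. Hence $m=O(N\ell)$ and $q=O(N^s\ell^s)$ throughout.

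We have $|\mathcal F_q|\le(n+1)^k(q+1)^{K^k}$, so $\ln|\mathcal F_q|=O(\ell)$. There are $O(\ell)$ calls to TEST, $O(\ell)$ values of $m$ per call, and $O(\ell)$ iterations per value. Thus $r=O(\ell^3)$ and $x=O(\ell)$.

Since $m\ge\eta^{-2}$, an iteration takes $O(q\ell^2)$ rounds. Within a call, $q$ grows geometrically, so the call takes $O(N^s\ell^{s+3})$ rounds. Summing over the calls gives $O(N^s\ell^{s+4})$. $\square$

## F Optimality of the Exponent

We prove Theorem 7.2. Arrange the variables in $m^s$ ordered blocks $\mathbf X_j\in\{0,1\}^k$, and give each block one of $m$ colours. The exogenous variables are:

- a fair bit $U$;
- vectors $\xi_j$ that, given $U$, are independent and uniform among the $k$-bit vectors of parity $U$;
- uniform vectors $\zeta_j\in\{0,1\}^k$ and a bit $\Theta$ of mean $1/m$, independent of each other and of the above.

Call block $i$ *disturbed* if $\mathbf X_i\ne\xi_i$. The structural equations, read coordinatewise, are
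$$\mathbf X_j=\begin{cases}\zeta_j&\text{if }\Theta=1\text{ and some }s\text{ disturbed blocks before }j\text{ share a colour},\\ \xi_j&\text{otherwise.}\end{cases}$$
The family consists of these models, for all colourings, together with all their restrictions.

**Part 1.** Consider a restriction to $\mathcal S$. Among the blocks entirely contained in $\mathcal S$, call the first $sm$ *early*, or all of them if there are fewer. Call the others *late*. If a late block exists, then $s$ early blocks share a colour, and we fix such a tuple.

Let $\nu$ choose each of the following options with probability $1/3$, playing $do()$ when an option is unavailable.

- (a) Play $do()$.
- (b) Choose a uniform early block and set its first variable to a fair bit.
- (c) Set the first variables of the fixed $s$ blocks to independent fair bits.

We claim that, for any $\mathcal W\subseteq\mathcal S$ with $|\mathcal W|\le2k$, there is an event of probability at least $1/(3\cdot2^sm)$ conditional on which $\mathcal W$ is uniformly distributed. Note that any proper subset of the coordinates of $\xi_j$ is uniform and independent of $U$ and the other $\xi_i$. There are three cases.

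- If $\mathcal W$ contains at most one whole block, take the event that (a) is chosen.
- If $\mathcal W$ consists of two blocks and one is early, take the event that (b) selects that block and $\Theta=0$. Its probability is at least $7/(24sm)\ge1/(3\cdot2^sm)$. The selected block is then uniform and independent of the other block, which is also uniform.
- If $\mathcal W$ consists of two late blocks, take the event that (c) is chosen, all $s$ assigned bits differ from the corresponding bits of the $\xi_i$, and $\Theta=1$. Its probability is $1/(3\cdot2^sm)$. Both late blocks then equal their vectors $\zeta_j$.

This proves the claim. For any $g,h$ with at most $k\le s$ parents each, it follows that
$$\mathbb E_\nu(g-h)^2\ge\frac{\|g-h\|_\infty^2}{3\cdot8^sm}.$$

Apply Lemma E.1 with $q=\lceil12\cdot8^sm/\eta^2\rceil$ and $x=\lceil\ln(6|\mathcal F_q|)\rceil$. With probability at least $2/3$, a least squares minimizer $\hat g$ satisfies $\|\hat g-h\|_\infty\le\eta/2$. Setting $\mathrm{pa}(\hat g)$ to a maximizer of $\hat g$ is then $\eta$-optimal. The number of rounds is $60xq=O_s(m\eta^{-2}\ln(m/\eta))$.

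**Part 2.** Choose the colours independently and uniformly. Let the reward be the parity of an independent, uniformly chosen block $j^*$. Then $\mu^*=1$. An arm that does not touch block $j^*$ has value at most $1/2+1/m<3/4$.

Couple the run with a reference run that uses the same exogenous variables and learner randomness. In the reference run, the learner observes the vectors $\xi_j$, overwritten by its intervention, and receives the reward $U$. The two runs agree until either an arm touches block $j^*$, or an arm touches $s$ distinct blocks of one colour in a round with $\Theta=1$.

The reference run is independent of $j^*$, the colours and the bits $\Theta$. In each of its rounds, these two events therefore have total probability at most
$$\frac s{m^s}+\frac1{m^{s-1}}\cdot\frac1m=\frac{s+1}{m^s}.$$
Its output touches block $j^*$ with probability at most $s/m^s$. Success after $T$ rounds thus requires $(T+1)(s+1)/m^s\ge2/3$, which gives the stated bound. $\square$

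**Remark F.1.** Heredity cannot be dropped, even for $k=s=1$. Let all $n$ variables equal a hidden fair bit $U$, except that when one *key* variable differs from $U$, the others become independent fair bits. Consider the family of these models over all choices of the key.

An informed learner sets the key to a fair bit. Every pattern on two variables then has probability at least $1/8$, and the argument of Part 1 gives $N(M,\eta)=O(\eta^{-2}\ln(n/\eta))$.

For an uninformed learner, choose the key and the parent uniformly, and let the reward equal the parent. The coupling of Part 2 applies until an arm touches one of them, and an arm touching neither has value $1/2$. Finding a $1/4$-optimal arm therefore takes at least $n/3-1$ rounds.
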